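# The Price of Sorting in Wavelet Feature Screening

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Many screening methods, warped wavelet screening among them, see a covariate only through the order in which it puts the responses. We determine what this costs. Consider $n$ observations of $p$ features, $n\le p\le e^n$, with continuous designs, $\alpha$-Hölder marginal regression functions, and bounded responses or Gaussian errors. We find, up to constants, the weakest marginal signal that any procedure based on covariate ranks can screen. If the designs are otherwise arbitrary and $\log p=n^{o(1)}$, ranks attain the unrestricted minimax rate if and only if $1/4\le\alpha\le1/2$. On both sides of this window they lose a power of $n$. For Lipschitz links, for example, they need a signal variance of $n^{-3/4+o(1)}$, whereas $n^{-4/5+o(1)}$ suffices without sorting. We give the rank rate for all $p$ in the above range and every lower bound $\rho\in[0,1/2]$ on the design densities. One randomized Haar procedure attains it in all cases. It has no tuning parameter, costs $O(n\log n)$ operations per feature, and recovers the marginally relevant features exactly with high probability.

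## 1. Introduction

When covariates far outnumber observations, an analysis often begins by scoring each covariate separately and discarding those with low scores. Fan and Lv (2008) justified this practice for the Pearson correlation. Hall and Miller (2009) and Fan, Feng, and Song (2011) allowed nonlinear links by fitting splines.

Fonseca, Morettin, and Pinheiro (2024) brought wavelets to the problem, in order to handle irregular links and irregular designs together. Their method sorts the responses by a covariate and measures the energy of the thresholded wavelet transform of the sorted vector. Their guarantees concern a different statistic: the warped wavelet estimator of Kerkyacharian and Picard (2004), with a known design distribution whose density is bounded above and below. This leaves a basic question open. Does sorting remove the irregularity of the design for free, or does it destroy information that screening needs?

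### 1.1. Screening with Ranks

Call a screening rule a *rank rule* if it depends on the design matrix only through the ranks within each column. It may be randomized and may use all columns jointly. Examples include the algorithm just described, Kendall correlation screening (Li et al. 2012), the Kolmogorov filter (Mai and Zou 2013), and screening by the coefficient of Chatterjee (2021). Any tree-based importance measure that is invariant under increasing transformations of the features is also a rank rule.

Existing results suggest that ranks lose little. They are asymptotically sufficient in the Bahadur sense (Hájek 1974), and they give rate-optimal independence tests in high dimension (Han, Chen, and Liu 2017). Chatterjee's coefficient has low local power (Auddy, Deb, and Nandy 2024), but other rank statistics largely repair this (Lin and Han 2023).

We show that for nonparametric screening the answer depends on the smoothness $\alpha$ of the link. The table gives the smallest signal variance that can be screened, for arbitrary continuous designs and $\log p=n^{o(1)}$, omitting factors $n^{o(1)}$.

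| Smoothness | Best rank rule | Best unrestricted rule |
|---|---|---|
| $\alpha<1/4$ | $n^{-5\alpha/(2\alpha+2)}$ | at most $n^{-3\alpha/(2\alpha+1)}$ |
| $1/4\le\alpha\le1/2$ | $n^{-4\alpha/(4\alpha+1)}$ | $n^{-4\alpha/(4\alpha+1)}$ |
| $\alpha>1/2$ | $n^{-(2\alpha+1)/(2\alpha+2)}$ | $n^{-4\alpha/(4\alpha+1)}$ |

The two losses have different causes. A very rough link can oscillate between consecutive observations, and ranks do not reveal which neighbors are unusually close. This loss occurs even for the uniform design. A smooth link can have its variation where the design is thin, and sorting then compresses its bumps into narrow spikes at unknown positions.

Three lines of work are closest to ours.

- The middle rate is Ingster's detection rate (Ingster and Suslina 2003). Its dependence on $\log p$ is known from sparse additive white noise models (Gayraud and Ingster 2012; Butucea and Stepanova 2017; Kotekal and Gao 2023).
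- The last rank exponent is the one given by the formula of Lepski and Spokoiny (1999) for Besov smoothness $\alpha$ and integrability $1/\alpha$; see also Spokoiny (1996). We use their sparse spike priors. The new points are that sorting forces this rate on a Hölder problem, and that ranks attain it although, for $\alpha>1$, the warped link need not lie in that Besov space.
- Diakonikolas, Kane, and Nikishkin (2015) showed that comparing two distributions over $k$ unknown intervals takes of order $k^{4/5}$ observations, at fixed accuracy. They used neighboring order statistics and a lower bound for order-based tests. Our first exponent reflects the same phenomenon. In their problem, which has no smoothness constraint, the numerical values give no advantage over ranks.

To our knowledge, the minimax rate of rank rules and its separation from the unrestricted rate are new.

### 1.2. Proposed Method

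Algorithm 1 attains the rank rate. As in Kerkyacharian and Picard (2004), the warping is estimated from a separate subsample. The tree test is a Haar energy with tree-constrained thresholding, or dyadic CART (Donoho 1997). The agreement tests scan over thresholds in the spirit of Donoho and Jin (2004).

---

**Algorithm 1** Rank-optimal warped Haar screening

**Input:** features $\mathbf X_1,\dots,\mathbf X_p$ and responses $\mathbf Y\in[-1,1]^n$. Put $L=\log p$, $\nu=n/12$, and $J=\lceil\log_2n\rceil$.

1. Draw independent Poisson$(\nu)$ variables $N_0,N_1,N_2$. If their sum exceeds $n/2$, return $\emptyset$.
2. Pair the rows. From a pair $(i,i')$, keep $\mathbf X_{i\cdot}$ and draw a sign $B\in\{-1,1\}$ with mean $(Y_i-Y_{i'})/2$. Form disjoint subsamples $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of sizes $N_0,N_1,N_2$.
3. For each feature $j$, do the following.
   - Let $\xi_1<\dots<\xi_{N_0}$ be its values in $\mathcal D_0$, with $\xi_0=-\infty$ and $\xi_i=\infty$ for $i>N_0$. The *cells* of level $l\in\{0,\dots,J\}$ are $(\xi_{(k-1)b},\xi_{kb}]$, where $b=2^{J-l}$ and $1\le k\le2^l$.
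   - For $u=1,2$, let $Z_u(I)$ be the sum of the signs of $\mathcal D_u$ whose feature $j$ lies in $I$, divided by the square root of their number. Put $Z_u(I)=0$ if there are none.
   - *Tree test.* Reject if $\max_\pi\sum_{I\in\pi}\{Z_1(I)^2-8\}>12L$. Here $\pi$ runs over the partitions obtained from the level-0 cell by repeatedly replacing a cell by its two children.
   - *Agreement tests.* Let $s_t(z)=\operatorname{sign}(z)1\{|z|>t\}$. For each level and each integer $t\in[0,\sqrt n]$, let $T$ be the sum of $s_t(Z_1(I))s_t(Z_2(I))$ over the cells of that level, and let $V$ be the number of nonzero terms. Reject if $T>\sqrt{12LV}$.
4. Return the set $\hat{\mathcal M}$ of features for which some test rejects.

---

After sorting, a bottom-up recursion computes the tree test in $O(n)$ operations. Bucketing the values $\min_u|Z_u(I)|$ does the same for all agreement tests.

Section 2 states the model and a detection criterion that needs no smoothness. Section 3 contains the main results, and Section 4 concludes. All proofs are in the appendices.

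*Notation:* For an interval $I$, $|I|$ is its length and $G(I)$ is its mass under $G$. The positive constants $c,C$ may change between occurrences. Unless stated otherwise, they and the constants in $\asymp$ depend only on the Hölder parameters $(\alpha,R)$.

## 2. Warped Wavelets under Arbitrary Designs

The rows $(\mathbf X_{i\cdot},Y_i)$ are iid copies of $(X_1,\dots,X_p,Y)$. The features may be arbitrarily dependent. Let $G_j$ be the law of $X_j$, and put
$$f_j(x)=\mathrm E(Y\mid X_j=x),\qquad v_j=\operatorname{var}f_j(X_j),\qquad\mathcal M_*=\{j:v_j>0\}.$$
With $d=\lceil\alpha\rceil-1$, the class $H(\alpha,R)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,d$ are bounded by $R$ and satisfy $|f^{(d)}(x)-f^{(d)}(y)|\le R|x-y|^{\alpha-d}$. We use the following conditions.

**C1** Each $G_j$ is a continuous distribution on $[0,1]$, and $|Y|\le1$.

**C2** $f_j\in H(\alpha,R)$ for all $j\in\mathcal M_*$.

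**C3** $G_j(I)\ge\rho|I|$ for all intervals $I\subset[0,1]$ and all $j\in\mathcal M_*$.

Condition C3 is void when $\rho=0$. In the *Gaussian model*, the bound on $Y$ is replaced by two assumptions: for $j\in\mathcal M_*$, the error $Y-f_j(X_j)$ is standard normal and independent of $X_j$; and each other $X_j$ is independent of $Y$. In that model we run Algorithm 1 on $\operatorname{sign}(Y)$.

Assume C1, fix $j$, and write $G=G_j$ and $f=(f_j-\mathrm EY)/2$. Then $\mathrm E(B\mid X_j)=f(X_j)$.

A *signal family* $\mathcal I$ is a finite set of pairs $(I,h)$ with these properties:

- $h\in\{1/2,1/4,\dots\}$, and $I$ is an interval with $G(I)\ge A_0/n$;
- on $I$, the function $f$ has constant sign and $|f|\ge h$;
- intervals sharing the same $h$ are disjoint.

The *energy* of a pair is $\mathcal E(I,h)=nh^2G(I)$, and the energy of a family is the sum over its pairs. The *width* of a pair is the power of two $w$ with $w\le G(I)<2w$. A subfamily $\mathcal H$ is *hidden* if, for every $w$,
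$$\sum_{(I,h)\in\mathcal H\text{ of width }w}\big[\exp\{a\,\mathcal E(I,h)\}-1\big]\le A\sqrt{L/w}.\tag{1}$$

**Proposition 1.** There are absolute constants $a,A,A_0>0$ such that the following holds under C1, for $p\ge n$ and large $n$.

(a) If $j\notin\mathcal M_*$, then $\mathrm P(j\in\hat{\mathcal M})\le p^{-3}$.

(b) Suppose that a signal family satisfies $\mathcal E(\mathcal I)\ge AL$, and that $\mathcal E(\mathcal H)\le\mathcal E(\mathcal I)/4$ for all its hidden subfamilies. Then the probability that Step 1 is passed and $j\notin\hat{\mathcal M}$ is at most $p^{-3}$.

*Proof.* See Appendix B. □

## 3. Optimal Feature Screening With and Without Ranks

Let $\mathcal P(r)$ be the set of laws satisfying C1–C3 with $v_j\ge r$ for all $j\in\mathcal M_*$. A rule *succeeds* if
$$\hat{\mathcal M}\supset\mathcal M_*\quad\text{and}\quad|\hat{\mathcal M}|\le|\mathcal M_*|+\sqrt p.$$
Let $r_{\rm rank}$ be the infimum of the $r$ for which some rank rule succeeds with probability at least $1/2$ throughout $\mathcal P(r)$. Define $r_{\rm all}$ in the same way over all rules. Put
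$$r_0=\Big(\frac L{n^2}\Big)^{\frac{2\alpha}{4\alpha+1}},\qquad r_1=\Big(\frac L{n^5}\Big)^{\frac\alpha{2\alpha+2}},\qquad\rho_0=\Big(\frac{L^{2\alpha+1}}n\Big)^{\frac1{2\alpha+2}},\qquad\kappa=\frac{2\alpha-1}{4\alpha+1},$$
and
$$r_n=\frac Ln+\begin{cases}r_0+r_1,&\alpha<1/4,\\ r_0,&1/4\le\alpha\le1/2,\\ r_0\max(\rho,\rho_0)^{-\kappa},&\alpha>1/2.\end{cases}$$

**Theorem 1.** Fix $\alpha,R>0$. Let $n\ge n_0(\alpha,R)$, $n\le p\le e^n$, and $0\le\rho\le1/2$. Then $r_{\rm rank}\asymp r_n$, both under C1 and in the Gaussian model. More precisely:

(a) Under every law in $\mathcal P(Cr_n)$, Algorithm 1 returns exactly $\mathcal M_*$ with probability at least $1-1/p$.

(b) Every rank rule succeeds with probability at most $3p^{-1/8}$ under some law in $\mathcal P(cr_n)$. This law has one relevant feature, independent features, and design densities at most 2.

(c) If $\alpha>1/2$, part (b) also holds for rules that are given the exactly warped values $G_j(X_{ij})$ instead of the ranks.

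*Proof.* See Appendices C and D. □

The rule in (a) does not know $\alpha$, $R$, $\rho$, or $|\mathcal M_*|$, while the rules in (b) may know all four. By (c), the loss for smooth links also affects warped wavelet statistics computed with a known design distribution.

The next result supplies the comparison with unrestricted rules. Its form is familiar from the white noise model and, for rough links, from discrete two-sample testing (Chan et al. 2014).

**Theorem 2.** In the setting of Theorem 1:

(a) If $L\ge n^{1-4\alpha}$, which always holds for $\alpha\ge1/4$, then $r_{\rm all}\asymp L/n+r_0$.

(b) If $L<n^{1-4\alpha}$, then $c\sqrt{L/n}\le r_{\rm all}\le Cr_2$, where $r_2=(L/n^3)^{\alpha/(2\alpha+1)}$. If the relevant design densities are also required to lie between two positive constants, the upper bound improves to $Cr_0$, with $C$ depending on these constants.

**Corollary 1.** Fix $\alpha,R$, and let $n\to\infty$ with $p$ and $\rho$ as in Theorem 1. The ratio $r_{\rm rank}/r_{\rm all}$ stays bounded if and only if one of the following holds:

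- $\alpha<1/4$ and $\liminf L/n^{1-4\alpha}>0$;
- $1/4\le\alpha\le1/2$;
- $\alpha>1/2$ and $\liminf\max\{\rho,\,L/n^{1/(2\alpha+1)}\}>0$.

*Proof of Theorem 2 and Corollary 1.* See Appendix E. □

Thus a fixed lower bound on the design density, as assumed by Fonseca, Morettin, and Pinheiro (2024), makes sorting free for every $\alpha\ge1/4$. For $\alpha>1/2$ and $\rho_0\le\rho$, the price is exactly of order $\rho^{-\kappa}$.

## 4. Conclusion

Whether sorting is harmless depends on the smoothness of the link, the thinness of the design, and the number of features. Corollary 1 gives the exact conditions. Where they fail, no rank statistic can close the gap. In all cases covered by Theorem 1, a warped Haar procedure does as well as any rank rule, up to constants.

The results are worst-case statements about marginal relevance, and the least favorable laws depend on $n$. The splitting and randomization in Algorithm 1 cost constant factors that would matter in small samples, and we report no numerical study. In Theorem 2(b) we prove only the bounds needed for Corollary 1.

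## Appendix A. Auxiliary Lemmas

We analyze the subsamples as if the supply of rows were unlimited, so that they are independent Poisson samples. This changes nothing unless the algorithm stops at Step 1, which has probability at most $e^{-n/12}$. When conditioning on $\mathcal D_0$, we may assume $N_0\le n/2$.

Fix $j$, keep the notation of Section 2, and put $\varepsilon^2=\int f^2dG=v_j/4$. Note that $|f|\le1$ holds $G$-almost everywhere.

Lemmas 1 and 2 are conditional on $\mathcal D_0$. For an interval $I$, let $\lambda=\nu G(I)$, let $\theta$ be the $G$-average of $f$ over $I$ (zero if $\lambda=0$), and let $\beta_t=|\mathrm Es_t(Z_1(I))|$.

**Lemma 1.** With $Z=Z_1(I)$ and absolute constants:

(a) $\mathrm Ee^{-Z^2}\le2e^{-\lambda\theta^2/10}$;

(b) $\beta_0^2\ge c\min(1,\lambda\theta^2,\lambda^2\theta^2)$;

(c) $\beta_t\ge1/2$ if $\lambda\theta^2\ge C(1+t^2)$;

(d) $\mathrm P(|Z|>t)\le\beta_t+2e^{-t^2/2}$.

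*Proof.* Assume $\theta\ge0$. The number $N$ of points in $I$ is Poisson$(\lambda)$. Given $N=k\ge1$, the signs are iid with mean $\theta$, so Hoeffding's inequality gives
$$\mathrm P(Z\le\theta\sqrt k-u\mid N=k)\le e^{-u^2/2}.$$
This proves (d), because $\mathrm P(|Z|>t)=\mathrm Es_t(Z)+2\mathrm P(Z<-t)$. It proves (c), because $\mathrm P(N<\lambda/2)\le e^{-\lambda/8}$ and $\lambda\ge\lambda\theta^2$. It also gives $\mathrm E(e^{-Z^2}\mid N)\le2e^{-N\theta^2/8}$, and averaging over $N$ yields (a).

For $k\in\{2i+1,2i+2\}$, the formula for a majority vote is
$$\mathrm E(\operatorname{sign}Z\mid N=k)=(2i+1)\binom{2i}i4^{-i}\int_0^\theta(1-u^2)^i\,du\ge c\min(1,\theta\sqrt k).$$
Part (b) follows because $\mathrm P\{N\ge\max(1,\lambda/2)\}\ge c\min(1,\lambda)$. □

**Lemma 2.** Apply the agreement test with threshold $t$ to a partition $\mathcal C$. Let $\mu=\sum_{\mathcal C}\beta_t^2$, and let $\sigma^2$ be either $|\mathcal C|e^{-t^2}$ or $\sum_{\mathcal C}\min(1,\lambda^2)$. If $\mu\ge C(L+\sigma\sqrt L)$, with $C$ a large absolute constant, then the test rejects with probability at least $1-2p^{-4}$.

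*Proof.* The terms of $T$ are independent, with values in $\{-1,0,1\}$. We have $\mathrm ET=\mu$ and $\operatorname{var}T\le\mathrm EV=\sum\mathrm P(|Z|>t)^2$. Lemma 1(d), or the bound $\mathrm P(|Z|>t)\le\min(1,\lambda)$, gives $\mathrm EV\le2\mu+8\sigma^2$.

By Bernstein's inequality, with probability at least $1-2p^{-4}$,
$$T\ge\mu-C'(\sqrt{L\,\mathrm EV}+L),\qquad V\le2\mathrm EV+C'L.$$
For large $C$, these imply $T>\sqrt{12LV}$. □

For $h\in\{1/2,1/4,\dots\}$, put $S_h=\{|f|\ge4h\}$. Rounding $|f|$ down to a power of two shows that, for $\tau\ge0$,
$$\sum_{h>\tau/8}h^2G(S_h)\ge\frac1{64}\int f^21\{|f|>\tau\}\,dG.\tag{2}$$
Under C2, choose an integer $K_h\asymp h^{-1/\alpha}$ so that, on each of $K_h$ equal pieces of $[0,1]$, the function $f$ is within $h$ of its Taylor polynomial of degree $d$.

**Lemma 3.** Under C2 and C3, for each $h$ there are at most $K_h$ disjoint intervals on which $f$ has constant sign and $|f|\ge h$. Each has mass at least $c\rho h^{1/\alpha}$, and their total mass is at least $cG(S_h)$.

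*Proof.* Take a piece that meets $S_h$, with Taylor polynomial $P$. Within the piece, $\{|P|\ge2h\}$ covers $S_h$ and consists of at most $2d+1$ intervals. On each of them, $f$ has constant sign and $|f|\ge h$.

We have $\max|P|\ge3h$, and Markov's inequality for polynomials gives $|P'|\le2d^2K_h\max|P|$ on the piece. So one of the intervals has length at least $c/K_h$. In each such piece, keep the interval of largest mass. □

**Lemma 4.** Assume C2 with $\alpha\le1/2$. Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_m$ of mass $1/m$, and let $a_k=\inf_{I_k}|f|$. If $Rm^{-\alpha}\le\varepsilon/2$, then $m^{-1}\sum a_k^2\ge\varepsilon^2/4$.

*Proof.* On $I_k$ we have $|f|\le a_k+R|I_k|^\alpha$. Concavity gives $m^{-1}\sum|I_k|^{2\alpha}\le m^{-2\alpha}$. Now apply the triangle inequality in $L^2(G)$. □

## Appendix B. Proof of Proposition 1

*Part (a).* If $v_j=0$, the signs are iid, symmetric, and independent of feature $j$. Condition on the values of that feature. Then $\mathrm Ee^{Z^2/4}\le\sqrt2$, so each leaf of a partition contributes a factor at most $z=\sqrt2e^{-2}<1/4$ to $\mathrm E\exp[\sum_\pi\{Z_1^2-8\}/4]$.

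The sum of $z^{|\pi|}$ over the trees of depth at most $k$ obeys $x_0=z$ and $x_{k+1}=z+x_k^2$, so it never exceeds $1/2$. Hence the tree test rejects with probability at most $p^{-3}/2$.

Given $V$, the statistic $T$ is a sum of $V$ independent symmetric signs. Each agreement test therefore rejects with probability at most $p^{-6}$. There are at most $n^2\le p^2$ of them.

*Part (b), Step 1: finding cells inside the intervals.* Take a pair $(I,h)$ of width $w$. Split $I$ into 64 consecutive parts of equal mass, and put $y=\nu G(I)/64$. Call the pair *good* if every part holds between $y/2$ and $3y/2$ points of $\mathcal D_0$.

Let $b$ be the power of two with $6\nu w/64<b\le12\nu w/64$. For large $A_0$, it equals $2^{J-l}$ for a level $l=l(w)$, and $2^l\asymp1/w$.

A good interval holds at least $32y\ge2b$ points, so it contains a cell $\tilde I$ of level $l$ with both its endpoints. The closed cell holds $b+1>3y$ points. It therefore meets three parts and contains one of them. Consequently, on $\tilde I$,
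$$G(\tilde I)\ge w/64,\qquad\lambda\ge1,\qquad|\theta|\ge h,\qquad\lambda\theta^2\ge c\,\mathcal E(I,h).\tag{3}$$

By Poisson tail bounds, for an absolute $c_1>0$ and large $A_0$, a pair is bad with probability at most $e^{-2c_1nG(I)}$. Enlarging $A_0$, we get
$$\mathrm E\exp\{c_1nG(I)1_{\rm bad}\}\le1+e^{-c_1nG(I)}\le\exp\{c_1nG(I)/8\}.$$
Pairs with the same $h$ are independent. Across different $h$, apply Hölder's inequality with exponents $h^{-2}$, which is allowed because $\sum h^2\le1$. This gives
$$\mathrm E\exp\{c_1\mathcal E(\text{bad pairs})\}\le\exp\{c_1\mathcal E(\mathcal I)/8\}.$$
So the good pairs carry at least $3/4$ of the energy, except with probability $e^{-c_1AL/8}\le p^{-4}$. Condition on such a $\mathcal D_0$.

Group the good pairs into classes by $(w,h)$. For a class, let $N\le2^l$ be its size and put $x=nh^2w$. Its members have energies in $[x,2x)$. Call the class *strong* if $x\ge A_1\log(e2^l/N)$, where $A_1$ is a large absolute constant.

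*Step 2: the strong classes have energy $\mathcal E_s\ge\mathcal E(\mathcal I)/4$.* Let $\pi$ be the partition obtained by splitting exactly the strict ancestors of their cells $\tilde I$. The cells of one class have at most $\sum_{k<l}\min(N,2^k)\le2N\log(e2^l/N)$ strict ancestors. Hence $|\pi|\le1+2\mathcal E_s/A_1$.

Each $\tilde I$ is a union of leaves, on which $|\theta|\ge h$ whenever the mass is positive. A point lies in at most one $\tilde I$ for each $h$, and the values $h^2$ form a geometric sequence. Therefore
$$\sum_\pi\lambda\theta^2\ge\tfrac34\,\nu\sum h^2G(\tilde I)\ge c\,\mathcal E_s.$$
By Lemma 1(a) and Markov's inequality, the tree test fails with probability at most $\exp(12L+9|\pi|-c\,\mathcal E_s)$. This is at most $p^{-4}$ if we choose first $A_1$ and then $A$ large.

*Step 3: the remaining case.* Now the good pairs outside the strong classes carry at least half of the energy, so they are not hidden. We claim that Lemma 2 applies to some level and threshold. Suppose not. Then, for all $l$ and $t$,
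$$\sum_{\text{level }l}\beta_t^2\le C\big(L+\sqrt{L2^l}\,e^{-t^2/2}\big).\tag{4}$$
Fix $w$, and let $x_0$ be a large absolute constant.

For $t=0$, the left side of (4) is also at most $2^l$. It is therefore at most $C\sqrt{L2^l}$. Pairs of width $w$ that share a cell have distinct $h$, so their total energy is at most a constant times the largest one. By (3) and Lemma 1(b), the classes with $x\le x_0$ thus have total energy at most $C\sqrt{L/w}$.

For a class with $x>x_0$ that is not strong, take $t=\lfloor c\sqrt x\rfloor$ with $c$ small enough for Lemma 1(c) to apply. Then (4) gives $N\le CL+C\sqrt{L2^l}e^{-c'x}$. We also have $N\le e2^le^{-x/A_1}$. Since a minimum is at most the geometric mean,
$$N\le C\sqrt{L2^l}\,e^{-c'x}+\min\big(CL,\;e2^le^{-x/A_1}\big)\le C\sqrt{L/w}\,e^{-c_2x}.$$

Take $a=c_2/4$ and sum over the geometric sequence of values of $x$. The two bounds give (1) for large $A$, which is a contradiction.

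The total failure probability is at most $3p^{-4}\le p^{-3}$. □

## Appendix C. Proof of Theorem 1(a)

In the Gaussian model, passing to $\operatorname{sign}(Y)$ replaces a relevant $f_j$ by $2\Phi(f_j)-1$. This function lies in $H(\alpha,C)$ and has variance at least $cv_j$. Irrelevant features remain irrelevant. So it suffices to work under C1.

If $\mathcal M_*$ is nonempty, then $1\ge v_j\ge CL/n$, so the algorithm stops at Step 1 with probability at most $p^{-3}$. By Proposition 1(a) and a union bound, it remains to show that a feature with $\varepsilon^2\ge Cr_n$ is otherwise missed with probability at most $p^{-3}$. Put
$$m_0=(n^2/L)^{1/(4\alpha+1)},\qquad m_1=(n^5/L)^{1/(4\alpha+4)}.$$
Then $r_0=m_0^{-2\alpha}=\sqrt{Lm_0}/n$ and $r_1=m_1^{-2\alpha}$. Also, $m_1$ lies between $n$ and $m_0$, and $m_0>n$ if and only if $L<n^{1-4\alpha}$.

*Case 1: $\alpha\le1/2$ and $m_0\le n$.* Apply Lemma 4 with $m=\lfloor\min(m_0,n/A_0)\rfloor\asymp m_0$. Pair each $I_k$ having $a_k>0$ with the largest admissible $h\le a_k$. By continuity, $f$ has constant sign on such an $I_k$. We obtain a signal family of energy at least $n\varepsilon^2/16$.

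All pairs have the same width, of order $1/m_0$. By (1), a hidden subfamily has energy at most $C\sqrt{Lm_0}=Cnr_0$. Proposition 1(b) applies.

*Case 2: $m_0>n$, so that $\alpha<1/4$.* Apply Lemma 4 with $m=n\lceil m_1/n\rceil\asymp m_1$. Let $F(u)=\int_0^uf(G^{-1}(s))\,ds$. If $a_k>0$, then $F$ is monotone on $((k-1)/m,k/m)$, with slope at least $a_k$ in absolute value. So, for every constant $z$,
$$\int_{(k-1)/m}^{k/m}(F-z)^2\ge\frac{a_k^2}{12m^3}.\tag{5}$$

Divide $[0,1]$ into $n$ equal blocks. If block $i$ contains exactly two of the warped points $G(\xi)$, say $u<u'$, put $W_i=n^2\{F(u')-F(u)\}^2$. Otherwise put $W_i=0$. These variables are independent and lie in $[0,1]$.

A block holds exactly two points with a fixed positive probability, and these points are then uniform. Thus $\mathrm EW_i=cn^3\min_z\int_{\text{block }i}(F-z)^2$. By (5),
$$\sum_i\mathrm EW_i\ge c\,n^3\varepsilon^2/m_1^2=c\,(\varepsilon^2/r_1)\sqrt{nL}.$$
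Since $\sqrt{nL}\ge L$, Chernoff's bound shows that $\sum W_i$ exceeds half its mean except with probability $p^{-4}$.

The two points of a block bound a cell of level $J$ with $\lambda\le1$ and $\lambda\theta=\nu\{F(u')-F(u)\}$. On this cell, Lemma 1(b) gives $\beta_0^2\ge cW_i$. Lemma 2 applies with $t=0$ and $\sigma^2=2^J\le2n$.

*Case 3: $\alpha>1/2$.* Collect the intervals of Lemma 3 for all $h>1/n$, and discard those of mass less than $A_0/n$. The discarded energy is at most $A_0\sum_hK_hh^2\le C$, because $2-1/\alpha>0$. By (2) with $\tau=8/n$, we obtain a signal family of energy at least $cn\varepsilon^2$. We bound the energy of a hidden subfamily $\mathcal H$ in two ways.

First, index its classes by $h$ and $x=nh^2w$. The variable $x$ ranges over a geometric sequence of ratio 2. By Lemma 3 and (1), the size of a class is at most
$$C\min(h^{-1/\alpha},\,h\,y_x),\qquad y_x=\frac{\sqrt{nL/x}}{e^{ax}-1}.$$
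The sum of this bound over dyadic $h$ is at most $Cy_x^{1/(\alpha+1)}$. Hence
$$\mathcal E(\mathcal H)\le C(nL)^{\frac1{2\alpha+2}}\sum_xx\,\{\sqrt x\,(e^{ax}-1)\}^{-\frac1{\alpha+1}}\le C(nL)^{\frac1{2\alpha+2}}=Cnr_0\rho_0^{-\kappa}.$$
The series converges because its terms decay exponentially for large $x$ and are of order $x^{(2\alpha-1)/(2\alpha+2)}$ for small $x$.

Second, let $\rho>0$. Pairs of width $w$ have $h\le C(w/\rho)^\alpha$, so their energy is at most
$$C\sum_hK_h\,nh^2w\le Cnw^{2\alpha}\rho^{1-2\alpha}.$$
Using (1) as well,
$$\mathcal E(\mathcal H)\le C\sum_w\min\big(nw^{2\alpha}\rho^{1-2\alpha},\sqrt{L/w}\big)\le Cnr_0\rho^{-\kappa},$$
since the two terms cross at $w=\rho^{2\kappa}/m_0$.

Thus $\mathcal E(\mathcal H)\le Cnr_n$, and Proposition 1(b) applies. □

## Appendix D. Proof of Theorem 1(b) and (c)

Let $q_\mu$ denote the law on $\{-1,1\}$ with mean $\mu$, or $N(\mu,1)$ in the Gaussian model. Choose the relevant index $j_*$ uniformly. Draw $(G,f)$ from a prior, and generate $X_{ij_*}\sim G$ and $Y_i\sim q_{f(X_{ij_*})}$. All other entries of the design are independent and uniform.

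Let $\Lambda$ be the density of the pair consisting of $\mathbf Y$ and what the rule observes of column $j_*$. The reference law $\mathrm P_0$ has a uniform design and independent iid responses. It suffices to prove
$$\mathrm E_0\Lambda^2\le p^{1/4}\tag{6}$$
for a prior that gives probability at least $1/2$ to the required class.

Indeed, conditioning the prior on that class at most doubles $\Lambda$. The joint law of $j_*$ and all observations then has density at most $2\Lambda$ with respect to a law under which $j_*$ is independent of the observations. Under that law, the event $\{j_*\in\hat{\mathcal M},\,|\hat{\mathcal M}|\le2\sqrt p\}$ has probability at most $2p^{-1/2}$. By Cauchy–Schwarz, the average success probability is at most $(8p^{-1/4})^{1/2}\le3p^{-1/8}$.

Since $r_n$ is comparable to its largest term, we treat the terms separately. In each construction, $c$ is small.

*Bump priors.* Fix a nonzero smooth function $\varphi$ supported in $(0,1)$, with $\int\varphi=0$ and $|\varphi|\le1$. Suppose the rule observes $U=G(X)$, and let $g=f\circ G^{-1}$ with $|g|\le1$. Use $q_0$ as the reference response law. The integral $\int q_\mu q_{\mu'}/q_0$ equals $1+\mu\mu'$ or $e^{\mu\mu'}$, and both are at most $1+\mu\mu'+(\mu\mu')^2$. So, for independent draws $g,g'$,
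$$\mathrm E_0\Lambda^2\le\mathrm E\exp\Big\{n\int gg'+n\int(gg')^2\Big\}.\tag{7}$$

For $m\le n$, let
$$g(u)=h\sum_{k=1}^m\zeta_k\varphi(mu-k+1).$$
Here the $\zeta_k$ are independent, equal to $\pm1$ with probability $\eta/2$ each, and zero otherwise. Put $x=nh^2/m$, so that $x\ge h^2$. Since $e^{xh^2}\cosh x\le e^{3x^2/2}$, inequality (7) gives
$$\mathrm E_0\Lambda^2\le\{1+\eta^2(e^{3x^2/2}-1)\}^m.\tag{8}$$

*(i) The term $L/n$.* Take the uniform design and $f=h\varphi$ with $h^2=cL/n$. The right side of (7) is at most $e^{2cL}$.

*(ii) The term $r_0$.* Take the uniform design, $\eta=1$, $m=\min(\lfloor m_0\rfloor,n)$, and $h^2=c\sqrt{Lm}/n\le cm^{-2\alpha}$. Then $f=g\in H(\alpha,R)$, and (8) is at most $e^{3c^2L/2}$. The signal variance is of order $r_0$ if $m_0\le n$, and of order $\sqrt{L/n}$ otherwise. In the latter case $r_1\ge r_0$, so the term $r_0$ is covered by (iv) below.

Constructions (i) and (ii) use the uniform design, so they apply to all rules.

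*(iii) Smooth links.* Let $\alpha>1/2$ and $\eta=\max(\rho,\rho_0)$. If $\eta>1/2$, then (ii) suffices. Otherwise put
$$K=m_0\eta^{3/(4\alpha+1)},\qquad m=\lceil K/\eta\rceil,\qquad h=cK^{-\alpha}.$$
The product $K\eta$ increases with $\eta$ and equals $L$ at $\eta=\rho_0$. The ratio $K/\eta$ decreases with $\eta$ and equals $(n/L^\alpha)^{1/(\alpha+1)}$ at $\eta=\rho_0$. Hence $K\eta\ge L$ and $m\le n$.

From $K^{4\alpha+1}=n^2\eta^3/L$ we get $x^2\le c^4L/(K\eta)\le c^4$. So (8) is at most $\exp(2m\eta^2x^2)\le e^{4c^4L}$, which proves (6).

We now realize $g$ as a warped smooth function. Let $N$ be the number of nonzero $\zeta_k$. Since $m\eta\ge L$ is large, $m\eta/2\le N\le3m\eta/2$ with probability at least $1/2$. On this event, define a piecewise linear distribution function $G$ as follows. The preimage of $((k-1)/m,k/m)$ has length $1/(2N)$ if $\zeta_k\ne0$, and length $1/\{2(m-N)\}$ otherwise.

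The density of $G$ takes the two values $2N/m$ and $2(1-N/m)$, and both lie in $[\rho,2]$. The link $f=g\circ G$ consists of $N\le3K$ disjoint bumps of height $h$ and length $1/(2N)$. Hence $f\in H(\alpha,R)$. Its variance is
$$h^2\,\frac Nm\int\varphi^2\asymp\eta K^{-2\alpha}=r_0\eta^{-\kappa}.$$
The ranks are functions of the values $U_i$. This proves (c), and also (b) for $\alpha>1/2$.

*(iv) Rough links.* The term $r_1$ matters only when $m_0>n$, in which case $m_1>n$. Put $\omega=2m_1/n\ge2$ and $h=cm_1^{-\alpha}$. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit Poisson process, and let $\vartheta$ be an independent uniform angle. Take the uniform design and
$$f(x)=h\cos(\omega\Gamma_{n+1}x+\vartheta).$$
With probability at least $1/2$, the frequency lies in $[m_1,4m_1]$. Then $f\in H(\alpha,R)$, and its variance is at least $h^2/4\asymp r_1$.

The ratios $\Gamma_i/\Gamma_{n+1}$, $i\le n$, are uniform order statistics independent of $\Gamma_{n+1}$. We may therefore generate the sorted responses $y_i$ with laws $q_{h\cos\vartheta_i}$, where $\vartheta_i=\vartheta+\omega\Gamma_i$. The rank vector is uniform and independent of them.

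As the reference response law, use the average $\bar q$ of $q_{h\cos\vartheta}$ over $\vartheta$. Expand
$$\frac{q_{h\cos\vartheta}(y)}{\bar q(y)}=1+\sum_{k\ne0}c_k(y)e^{\mathrm ik\vartheta}.$$
The functions $c_k=c_{-k}$ are real and centered under $\bar q$. Let $\|\cdot\|$ be the norm of $L^2(\bar q)$. By Jensen's inequality, $\bar q\ge q_0/2$. Cauchy–Schwarz and Parseval's identity then give
$$\gamma:=\sum_{k\ne0}\|c_k\|\le C\Big\{\int_0^{2\pi}\!\!\int\frac{(\partial_\vartheta q_{h\cos\vartheta})^2}{\bar q}\,d\vartheta\Big\}^{1/2}\le Ch\le1.$$

Multiplying out, $\Lambda=\sum_{D\subset\{1,\dots,n\}}\Lambda_D$ is an orthogonal sum, where
$$\Lambda_D=\sum_{\sigma\in\mathbb Z^n:\ \operatorname{supp}\sigma=D}z(\sigma)\prod_{i\in D}c_{\sigma_i}(y_i),\qquad z(\sigma)=\mathrm E\exp\Big(\mathrm i\sum_i\sigma_i\vartheta_i\Big).$$
Let $s_i=\sigma_1+\dots+\sigma_i$. If $s_n\ne0$, then $z(\sigma)=0$. If $s_n=0$, summation by parts gives
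$$z(\sigma)=\prod_{i<n}(1+\mathrm i\omega s_i)^{-1}.$$

An *excursion* of length $\ell\ge1$ is an index interval $[u,u+\ell]$ with $s_{u-1}=s_{u+\ell}=0$ and $s_u,\dots,s_{u+\ell-1}\ne0$. Excursions are disjoint. The vector $\sigma$ vanishes outside them and is nonzero at both ends of each. So $z(\sigma)=\prod_ez_e$, with one factor per excursion.

Reversing the sign of $\sigma$ on one excursion conjugates $z_e$ and leaves everything else unchanged. We may therefore replace each $z_e$ by its real part. This is the key cancellation, because
$$|\operatorname{Re}z_e|\le\omega^{-\max(\ell,2)}.$$
For $\ell\ge2$ this follows from the modulus. For $\ell=1$ it follows from $\operatorname{Re}(1+\mathrm i\omega s)^{-1}=(1+\omega^2s^2)^{-1}$.

The triangle inequality and Cauchy–Schwarz now give
$$\mathrm E_0\Lambda_D^2\le\sum_{\operatorname{supp}\sigma=D,\ s_n=0}\ \prod_{i\in D}\gamma\|c_{\sigma_i}\|\ \prod_e\omega^{-2\max(\ell_e,2)}.$$
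Each summand factors over its excursions. The total weight of all excursions starting at a given index is at most
$$\sum_{\ell\ge1}\gamma^4(1+\gamma^2)^{\ell-1}\omega^{-2\max(\ell,2)}\le5\gamma^4\omega^{-4}.$$
Summing over $D$,
$$\mathrm E_0\Lambda^2\le(1+5\gamma^4\omega^{-4})^n\le\exp\big(Cc^4n^5m_1^{-4\alpha-4}\big)=e^{Cc^4L}.$$
This proves (6). □

## Appendix E. Proofs of Theorem 2 and Corollary 1

The lower bounds are (i) and (ii) of Appendix D. For the upper bounds we work under C1, as in Appendix C. We add to Algorithm 1 a few tests that use the unwarped covariate and may depend on $(\alpha,R)$. It suffices that each feature be misclassified with probability $O(p^{-3})$.

*Part (a).* For $\alpha\le1/2$, use Theorem 1. For $\alpha>1/2$, we add a projection test of the type studied by Baraud, Huet, and Laurent (2003).

Let $K=\lceil m_0\rceil$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{N_1}$ onto the evaluations, at the points of $\mathcal D_1$, of piecewise polynomials of degree $d$ on $K$ equal pieces. Put $M=\Pi-\operatorname{diag}\Pi$. Then $\|M\|_{\rm op}\le1$ and $\|M\|_F^2\le\operatorname{tr}\Pi\le(d+1)K$. Reject if $\mathbf B^TM\mathbf B>C_1(\sqrt{KL}+L)$.

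We use the Hanson–Wright inequality (Rudelson and Vershynin 2013). For independent centered variables $e_i$ bounded by 2, and $M$ with zero diagonal, it gives
$$|\mathbf e^TM\mathbf e|\le C(\|M\|_F\sqrt u+\|M\|_{\rm op}u)$$
with probability at least $1-2e^{-u}$. Thus, for large $C_1$, the null rejection probability is at most $p^{-4}$.

Now let $\varepsilon^2\ge C(L/n+r_0)$, and put $\tau^2=n\varepsilon^2/\{200(d+1)K\}$.

Suppose first that $\int f^21\{|f|>\tau\}\,dG\ge\varepsilon^2/2$. Restrict the family of Case 3 in Appendix C to $h>\tau/8$. By (2), its energy is still at least $cn\varepsilon^2$. It has at most $C\tau^{-1/\alpha}$ members, and by (1) each member of a hidden subfamily has energy at most $C\log n$. Since $n\varepsilon^2\ge\sqrt K\ge n^{1/(8\alpha+2)}$, the hidden energy is at most
$$C\tau^{-1/\alpha}\log n\le C(n\varepsilon^2)^{1/(2\alpha)}\log n=o(n\varepsilon^2).$$
Proposition 1(b) applies.

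Otherwise, let $\mathbf f$ be the vector of values of $f$ on $\mathcal D_1$, with entries $\mathrm f_i$. By Chernoff's bound, except with probability $O(p^{-4})$, we have $N_1\le n$, $\|\mathbf f\|^2\le2\nu\varepsilon^2$, and $\sum\mathrm f_i^21\{|\mathrm f_i|\le\tau\}\ge\nu\varepsilon^2/4$. Then
$$\mathbf f^TM\mathbf f=\sum_i(1-\Pi_{ii})\mathrm f_i^2-\|\mathbf f-\Pi\mathbf f\|^2\ge\frac{\nu\varepsilon^2}4-\tau^2(d+1)K-CnK^{-2\alpha}\ge\frac{\nu\varepsilon^2}8.$$
Write $\mathbf B=\mathbf f+\mathbf e$. By the Hoeffding and Hanson–Wright inequalities, the other terms of $\mathbf B^TM\mathbf B$ are at most $C(\sqrt{Ln\varepsilon^2}+\sqrt{KL}+L)$ in absolute value, except with probability $O(p^{-4})$. So the test rejects.

*Part (b).* Add agreement tests with $t=0$ on the partitions of $[0,1]$ into $K_h$ equal pieces, for all dyadic $h>1/n$. Let $\varepsilon^2\ge Cr_2$, and note that $r_2\ge\sqrt{L/n}$ in this range.

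Here $d=0$. So on every piece that meets $S_h$, the function $f$ has constant sign and $|f|\ge h$. By (2) with $\tau=\varepsilon/2$, these pieces, taken over all $h>\varepsilon/16$, have total energy at least $cn\varepsilon^2$.

If the pieces of mass at least $A_0/n$ carry half of this energy, they form a signal family whose hidden energy is at most $C\sum_{w\ge A_0/(2n)}\sqrt{L/w}\le C\sqrt{nL}$. Proposition 1(b) applies.

Otherwise, let $Q_h$ be the total mass of the lighter pieces that meet $S_h$. Then $\sum_{h>\varepsilon/16}h^2Q_h\ge c\varepsilon^2$. For the partition indexed by $h$, Lemma 1(b) and Cauchy–Schwarz give
$$\sum\beta_0^2\ge c\,h^2n^2Q_h^2/K_h,\qquad\sum\min(1,\lambda^2)\le n.$$
If Lemma 2 applied to none of these partitions, we would have $h^2Q_h\le Ch^{1-1/(2\alpha)}(L/n^3)^{1/4}$ for every such $h$. Summing over $h$ gives $\varepsilon^{1+1/(2\alpha)}\le C(L/n^3)^{1/4}$, that is, $\varepsilon^2\le C'r_2$. This is a contradiction when $C$ is large.

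If the density lies between two positive constants, use the agreement test with $t=0$ on $K=\lceil m_0\rceil>n$ equal pieces. Now $\lambda\asymp n/K$ on every piece. For $\varepsilon^2\ge Cr_0$, we get $\sum\beta_0^2\ge c\varepsilon^2n^2/K$ and $\sum\min(1,\lambda^2)\le Cn^2/K$. Since $L\le n^2/m_0$, Lemma 2 applies. □

*Proof of Corollary 1.* If $\alpha\le1/2$ and $L\ge n^{1-4\alpha}$, then $r_1\le r_0$ and the ratio is bounded.

If $\Delta=n^{1-4\alpha}/L>1$, then $r_n\asymp r_1$. By Theorem 2(b), the ratio lies between constant multiples of
$$r_1/r_2=\Delta^{\alpha/\{(2\alpha+1)(2\alpha+2)\}}\qquad\text{and}\qquad r_1/\sqrt{L/n}=\Delta^{1/(2\alpha+2)}.$$

If $\alpha>1/2$, then $r_0\ge L/n$ exactly when $\rho_0\le1$. The ratio is therefore of order $\max\{1,\max(\rho,\rho_0)^{-\kappa}\}$. □

## References

Auddy, A., Deb, N., and Nandy, S. (2024), "Exact Detection Thresholds and Minimax Optimality of Chatterjee's Correlation Coefficient," *Bernoulli*, 30, 1640–1668.

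Baraud, Y., Huet, S., and Laurent, B. (2003), "Adaptive Tests of Linear Hypotheses by Model Selection," *The Annals of Statistics*, 31, 225–251.

Butucea, C., and Stepanova, N. (2017), "Adaptive Variable Selection in Nonparametric Sparse Additive Models," *Electronic Journal of Statistics*, 11, 2321–2357.

Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014), "Optimal Algorithms for Testing Closeness of Discrete Distributions," in *Proceedings of SODA*, pp. 1193–1203.

Chatterjee, S. (2021), "A New Coefficient of Correlation," *Journal of the American Statistical Association*, 116, 2009–2022.

Diakonikolas, I., Kane, D. M., and Nikishkin, V. (2015), "Optimal Algorithms and Lower Bounds for Testing Closeness of Structured Distributions," in *Proceedings of FOCS*, arXiv:1508.05538.

Donoho, D. L. (1997), "CART and Best-Ortho-Basis: A Connection," *The Annals of Statistics*, 25, 1870–1911.

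Donoho, D., and Jin, J. (2004), "Higher Criticism for Detecting Sparse Heterogeneous Mixtures," *The Annals of Statistics*, 32, 962–994.

Fan, J., Feng, Y., and Song, R. (2011), "Nonparametric Independence Screening in Sparse Ultra-High-Dimensional Additive Models," *Journal of the American Statistical Association*, 106, 544–557.

Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society*, Series B, 70, 849–911.

Fonseca, R., Morettin, P., and Pinheiro, A. (2024), "Wavelet Feature Screening," *Journal of Computational and Graphical Statistics*, 33, 1310–1319.

Gayraud, G., and Ingster, Y. (2012), "Detection of Sparse Additive Functions," *Electronic Journal of Statistics*, 6, 1409–1448.

Hájek, J. (1974), "Asymptotic Sufficiency of the Vector of Ranks in the Bahadur Sense," *The Annals of Statistics*, 2, 75–83.

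Hall, P., and Miller, H. (2009), "Using Generalized Correlation to Effect Variable Selection in Very High Dimensional Problems," *Journal of Computational and Graphical Statistics*, 18, 533–550.

Han, F., Chen, S., and Liu, H. (2017), "Distribution-Free Tests of Independence in High Dimensions," *Biometrika*, 104, 813–828.

Ingster, Y. I., and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.

Kerkyacharian, G., and Picard, D. (2004), "Regression in Random Design and Warped Wavelets," *Bernoulli*, 10, 1053–1105.

Kotekal, S., and Gao, C. (2023), "Minimax Signal Detection in Sparse Additive Models," arXiv:2304.09398.

Lepski, O. V., and Spokoiny, V. G. (1999), "Minimax Nonparametric Hypothesis Testing: The Case of an Inhomogeneous Alternative," *Bernoulli*, 5, 333–358.

Li, G., Peng, H., Zhang, J., and Zhu, L. (2012), "Robust Rank Correlation Based Screening," *The Annals of Statistics*, 40, 1846–1877.

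Lin, Z., and Han, F. (2023), "On Boosting the Power of Chatterjee's Rank Correlation," *Biometrika*, 110, 283–299.

Mai, Q., and Zou, H. (2013), "The Kolmogorov Filter for Variable Screening in High-Dimensional Binary Classification," *Biometrika*, 100, 229–234.

Rudelson, M., and Vershynin, R. (2013), "Hanson–Wright Inequality and Sub-Gaussian Concentration," *Electronic Communications in Probability*, 18, no. 82.

Spokoiny, V. G. (1996), "Adaptive Hypothesis Testing Using Wavelets," *The Annals of Statistics*, 24, 2477–2498.
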